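# The Exact Price of Delayed Feedback in Matérn Kernel Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a kernel bandit problem, a learner maximises an unknown function from noisy evaluations, which in practice often come back late. Vakili et al. (2023) proved a regret bound of $\tilde O(\sqrt{T\Gamma_k(T)}+\mathbb E[\tau])$, where $T$ is the horizon, $\Gamma_k$ the maximum information gain and $\tau$ the delay. Their delays are sub-exponential, have known parameters, and are independent of the observations. We drop these assumptions and determine the cost of every delay distribution for the Matérn kernel of smoothness $\nu$ in dimension $d$. Let $a=\nu/(2\nu+d)$.

When delays are independent of the noise, the minimax expected regret is $\Theta(\max_{t\le T}t(1+N(t))^{-a})$, where $N(t)$ is the expected number of answers received before step $t$. No logarithm is hidden, and one algorithm attains this rate knowing neither the delay distribution nor $T$. When a delay may depend on the observed value, we obtain regret $O(T^{1-a}\log^aT+\mathbb E[\min(\tau,T)])$ and show that the delay term is necessary for every distribution. The upper bound extends to the squared exponential kernel with the same delay term.

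## 1 Introduction

Kernel bandits model the optimisation of a smooth function that can only be evaluated pointwise and with noise. In the standard formulation, each evaluation is returned before the next point is chosen.

Experiments rarely behave so well. Their duration is random, its distribution is seldom known, and some never finish. The duration may also be linked to the result: a reaction with a poor yield may be slow, and a failing training run may stop early. The answers received so far are then a biased sample.

In this paper, we determine how much regret these effects cause. Our starting point is the theorem of Vakili et al. (2023). For the Matérn kernel, with $a=\nu/(2\nu+d)$, it gives regret
$$O\big(T^{1-a}\sqrt{\log T}\,\log\log T+\mathbb E[\tau]\big) \tag{1}$$
for independent sub-exponential delays with known mean and tail parameters. We improve it in two directions, allowing an arbitrary unknown delay distribution in both.

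First, when delays are independent of the noise, we show that the minimax expected regret equals, up to constants that do not depend on the delay distribution,
$$\Psi(T)=\max_{1\le t\le T}\frac{t}{(1+N(t))^{a}},\qquad N(t)=\mathbb E[(t-1-\tau)_+]. \tag{2}$$
This is always $O(T^{1-a}+\mathbb E[\tau])$, and it can be polynomially smaller. For geometric delays of mean $T$, (1) is linear in $T$, whereas $\Psi(T)\asymp T^{1-a}$. Formula (2) is a maximum over time scales, so the learner pays only for the worst scale, even when all scales are equally hard.

Second, we let each delay depend arbitrarily on the value being reported. For Matérn and squared exponential (SE) kernels, the penalty is then $O(\mathbb E[\tau\wedge T])$, where $\wedge$ denotes the minimum, and the leading term is still smaller than that of Vakili et al. For Matérn kernels, we prove that this penalty is necessary for every distribution. The mean delay, truncated at the horizon, is therefore exactly the price of outcome-dependent delay.

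## 2 Background and Related Work

**Kernel bandits with immediate feedback.** Srinivas et al. (2010) bounded regret through the maximum information gain $\Gamma_k(T)$. The rate $\tilde O(\sqrt{T\Gamma_k(T)})$ is attained by Valko et al. (2013) and by the Batch Pure Exploration algorithm of Li and Scarlett (2022). For the Matérn kernel, $\Gamma_k(T)\asymp T^{1-2a}$ (Janz et al., 2026), so $\sqrt{T\Gamma_k(T)}\asymp T^{1-a}$.

**Regret lower bounds.** Scarlett et al. (2017) proved an $\Omega(T^{1-a})$ bound using bump functions, which we also use. Ma and Scarlett (2026) treat general kernels. Their Matérn upper and lower bounds match for $\nu<2$ and differ by $\sqrt{\log T}$ otherwise. Neither work considers delay.

**Delayed feedback in stochastic bandits.** Joulani et al. (2013) obtained additive delay penalties for finitely many arms. Lancewicki et al. (2021) bounded regret through quantiles of an unrestricted delay distribution and studied reward-dependent delays. Liu et al. (2026) consider Lipschitz bandits under a total delay budget.

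The closest recent work is that of Schlisselberg et al. (2026) on linear bandits of dimension $n$. For loss-independent delays they prove the bound $\tilde O(\min_q\{\sqrt{nT/q}+d_q\})$, where $d_q$ is the $q$-quantile of the delay. Section 7 shows that bounds of this type can be polynomially larger than (2). For loss-dependent delays they prove that the worst-case penalty is $\sqrt n\,\mathbb E[\tau]$ up to logarithms. The kernel analogue would be $\sqrt{\Gamma_k(T)}\,\mathbb E[\tau]$. We show that Matérn and SE kernels avoid this factor.

**Delayed feedback in kernel bandits.** Verma et al. (2022) obtained $\tilde O(\Gamma_k(T)\sqrt T+\Gamma_k(T)\mathbb E[\tau])$. Vakili et al. (2023) improved both terms by extending each round of Batch Pure Exploration by a high-probability bound on the delay. Takeno and Iwazaki (2026) analyse Thompson sampling under a fixed delay, with a Matérn penalty that is superlinear in the delay.

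**Borrowed techniques.** We use the following ideas from earlier work.

- Both ways of waiting appear in Schlisselberg et al. (2026): sampling at random until quotas are met, and waiting for most of a designated sample.
- Local polynomials were used for smooth bandits by Liu et al. (2021). Our interpolation nodes are the barycentric spanners of Awerbuch and Kleinberg (2008). Taking powers of polynomials to obtain norming sets follows Bloom et al. (2012).
- Knockout tournaments with growing sample sizes go back to Feige et al. (1994). Eliminating against a separately selected good arm is due to Karnin et al. (2013). Our scale-dependent confidence levels are in the spirit of Audibert and Bubeck (2009).
- Hiding a difference in means by delaying selected outcomes is the lower bound idea of Lancewicki et al. (2021). We apply it at all scales simultaneously.

## 3 Problem Definition

Let $\mathcal X=[0,1]^d$, and let $k$ be a continuous positive definite kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_k$. At step $t$ the learner queries $X_t\in\mathcal X$, which generates the answer $y_t=f(X_t)+\epsilon_t$. For a maximiser $x^*$ of $f$, the gap and the regret are
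$$\Delta(x)=f(x^*)-f(x),\qquad \mathcal R(T)=\sum_{t=1}^T\Delta(X_t).$$

**Assumption 3.1.** $\|f\|_{\mathcal H_k}\le B$.

**Assumption 3.2.** The $\epsilon_t$ are independent, centred and $\sigma$-sub-Gaussian, and are independent of the learner's randomisation.

The learner knows $k$, $B$ and $\sigma$.

**Delayed feedback.** The pair $(t,y_t)$ is revealed at the end of step $t+\tau_t$, where $\tau_t\in\{0,1,\dots,\infty\}$.

**Assumption 3.3.** We have $\tau_t=h_t(X_t,\epsilon_t,U_t)$ for unknown maps $h_t$. The $U_t$ are i.i.d. uniform and independent of the noise and of the learner's randomisation. For some random variable $\tau\in\{0,1,\dots,\infty\}$ of unknown distribution,
$$\mathbb P(h_t(x,\epsilon_t,U_t)>n)\le\mathbb P(\tau>n)\quad\text{for all }t,x,n.$$

The maps $h_t$ may depend on $f$, so $\tau_t$ may depend on $y_t$. We call the delays *outcome-independent* if every $h_t$ ignores its second argument. The i.i.d. delays of Vakili et al. (2023) are a special case.

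Let $D(u)=\min\{n\le\infty:\mathbb P(\tau>n)\le u\}$. This function is nonincreasing, and $D(U)$ has the law of $\tau$ when $U$ is uniform. Hence
$$\mathbb E[\tau\wedge T]=\int_0^1 (D(u)\wedge T)\,du. \tag{3}$$

Throughout, $C$ and $c$ denote positive constants that depend only on $k,d,B,\sigma$ and may change between occurrences. All selections made by the algorithms are taken to be measurable.

## 4 Error Bounds

Both algorithms estimate $f$ on a set of plausible maximisers by querying only inside that set. This section gives the necessary error bounds, which are proved in Appendix A.1.

For the Matérn kernel with $\nu>0$, the space $\mathcal H_k$ is norm-equivalent to the Sobolev space $W^{s,2}(\mathcal X)$ with $s=\nu+d/2$ (Wendland, 2005, Chapter 10, with the Sobolev extension theorem). We use no other property of this kernel.

Let $\mathcal Q_i$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-i}$, and put $\eta_i=2^{-\nu i}$. Let $\mathcal P$ be the space of polynomials of degree less than $s$, with dimension $p$. Write $e_Q(g)=\min_{P\in\mathcal P}\sup_Q|g-P|$.

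**Lemma 4.1.** *For the Matérn kernel there is a constant $C_0$ such that $\sum_{Q\in\mathcal Q_i}e_Q(g)^2\le C_0^2\eta_i^2\|g\|^2_{\mathcal H_k}$ for all $g\in\mathcal H_k$ and $i\ge0$.*

**Lemma 4.2** (barycentric spanners). *Consider an $n$-dimensional space of polynomials and a nonempty $S\subseteq\mathcal X$. There are nodes $x_1,\dots,x_n\in S$ and weights $\omega_j:S\to[-2,2]$ such that $P(x)=\sum_j\omega_j(x)P(x_j)$ for all $P$ in the space and all $x\in S$.*

Apply Lemma 4.2 to $\mathcal P$ and a subset $S$ of a cube $Q$. Given estimates $\bar y_j$ of $f(x_j)$, define the interpolant $\hat f=\sum_j\omega_j\bar y_j$. Comparing with the best polynomial approximation gives, on $S$,
$$|\hat f-f|\le(1+2p)e_Q(f)+\xi_Q,\qquad \xi_Q=2\sum_{j=1}^p|\bar y_j-f(x_j)|. \tag{4}$$

Under outcome-dependent delays, we also need nodes that amplify bias by at most an absolute constant. Write $\operatorname{osc}_Sg=\sup_Sg-\inf_Sg$. Call a nonempty $Z\subseteq S$ an *$\eta$-norming set* of $S$ if
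$$\operatorname{osc}_Sg\le2\operatorname{osc}_Zg+\eta\|g\|_{\mathcal H_k}\quad\text{for all }g\in\mathcal H_k. \tag{5}$$
Let $M_k(\eta)$ be the least $M$ such that every nonempty $S\subseteq\mathcal X$ has an $\eta$-norming set of size at most $M$. It is finite, since any sufficiently fine net of $S$ is norming.

**Lemma 4.3.** *For $0<\eta\le1$, we have $M_k(\eta)\le C\eta^{-d/\nu}$ for the Matérn kernel and $M_k(\eta)\le C\log^d(e/\eta)$ for the SE kernel.*

## 5 Elimination with Unknown Delays

### 5.1 Outcome-independent delays

Our first algorithm, Sweep-Delay, is for the Matérn kernel. After dividing all answers by $\max\{2B,\sigma,(1+2p)C_0B\}$, we may assume that
$$|f|\le\tfrac12,\qquad \sigma\le1,\qquad \sum_{Q\in\mathcal Q_i}e_Q(f)^2\le\frac{\eta_i^2}{(1+2p)^2}. \tag{6}$$

All queries are made through one subroutine.

> **Collect**$(x_1,\dots,x_K;\,r,\lambda,z)$. At each step, with probability $1/\lambda$ choose a slot $j\in\{1,\dots,K\}$ uniformly and query $x_j$. Otherwise query $z$. Stop once every slot has received $r$ answers to queries made in this call. For each slot, return the mean $\bar y_j$ of the $r$ earliest-issued answers among those received.

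When $\lambda=1$ we omit $\lambda$ and $z$.

The algorithm keeps an incumbent point $z_\ell$ and an estimate $\theta_\ell$ of its value. Each stage sweeps the whole domain again, from coarse cubes to fine ones, so no mistake is permanent. To keep the repetition cheap, coarse levels are diluted with queries of the incumbent. The constant $A\ge1$ depends only on $\nu$ and $d$, and is fixed in (9).

> **Algorithm 1: Sweep-Delay.** Choose any $z_0$ and set $\theta_0=0$. For stages $\ell=0,1,2,\dots$:
>
> **1. Sweep.** Set $S_0=\mathcal X$. For $i=0,\dots,\ell$, with $u=\ell-i+1$:
> - Call $Q\in\mathcal Q_i$ *active* if it meets $S_i$. If no cube is active, set $w_\ell=z_\ell$ and go to 3.
> - In each active cube, take the $p$ nodes of Lemma 4.2 for $Q\cap S_i$.
> - Run Collect on all these nodes with $r=\lceil Au\eta_i^{-2}\rceil$, $\lambda=u^4$ and $z=z_\ell$.
> - Form the interpolant $\hat f_i$ in each active cube, and set $S_{i+1}=\{x\in S_i:\hat f_i(x)\ge\theta_\ell-4\eta_i\}$.
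>
> **2. Knockout.** From each active $Q\in\mathcal Q_\ell$, take a point that maximises $\hat f_\ell$ over $Q\cap S_\ell$ to within $\eta_\ell$. List each point once or twice so that the length of the list is a power of two. For $n=0,1,\dots$, until a single entry $w_\ell$ remains:
> - Pair the entries and run Collect on them with $r=\lceil A2^{n/2}\eta_\ell^{-2}\rceil$.
> - If the means in a pair differ by more than $2^{-n/8}\eta_\ell$, keep the entry with the larger mean. Otherwise keep one by a fair coin.
>
> **3. Comparison.** Run Collect on $z_\ell,w_\ell$ with $r=\lceil2^{\ell d/2}\eta_\ell^{-2}\rceil$. Let $z_{\ell+1}$ be the point with the larger mean, and let $\theta_{\ell+1}$ be that mean.

### 5.2 Outcome-dependent delays

Our second algorithm, Trim-Delay, applies to any kernel. It fixes a sample in advance and waits for most of it. Since the missing answers may be the extreme ones, it uses the interquartile mean
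$$\operatorname{IQM}(F)=2\int_{1/4}^{3/4}F^{-1}(u)\,du$$
of an empirical distribution function $F$. This statistic is biased under asymmetric noise. Querying in random order makes the bias nearly equal at all nodes, so it cancels in comparisons.

> **Algorithm 2: Trim-Delay.** Set $\Lambda=\log(4T^3/\delta)$, $\beta=24\sigma+2B$ and $S_1=\mathcal X$. For rounds $\ell=1,2,\dots$:
>
> 1. Take a smallest $2^{-\ell}$-norming set $Z$ of $S_\ell$. Set $\rho_\ell=2^{-\ell-4}$ and $r=\lceil\Lambda\rho_\ell^{-2}\rceil$.
> 2. Query each point of $Z$ exactly $r$ times, in uniformly random order. Call these queries *designated*.
> 3. Query any point of $S_\ell$ until each $z\in Z$ has at most $2\rho_\ell r$ designated answers missing.
> 4. Let $\hat y(z)$ be the interquartile mean of the designated answers received at $z$. Let $\hat f$ minimise $\operatorname{osc}_Z(\hat y-\hat f)$ subject to $\|\hat f\|_{\mathcal H_k}\le B$.
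> 5. Set $S_{\ell+1}=\{x\in S_\ell:\hat f(x)\ge\sup_{S_\ell}\hat f-\beta2^{-\ell}\}$.

## 6 Analysis

We state one upper bound for each delay model, followed by the lower bounds. Assumptions 3.1–3.3 are in force.

**Theorem 6.1.** *Let $k$ be a Matérn kernel with any $\nu>0$, and let the delays be outcome-independent. For every $T\ge1$, Sweep-Delay satisfies*
$$\mathbb E[\mathcal R(T)]\le C\,\Psi(T).$$

**Theorem 6.2.** *For any kernel and any $\delta\in(0,1)$, and with delays that may be outcome-dependent, Trim-Delay satisfies with probability at least $1-\delta$*
$$\mathcal R(T)\le C_1(B+\sigma)\left(\inf_{0<\eta\le1}\Big\{\eta T+\frac{M_k(\eta)}{\eta}\log\frac{2T}{\delta}\Big\}+\mathbb E[\tau\wedge T]\right),$$
*where $C_1$ is a universal constant.*

**Theorem 6.3.** *Let $k$ be a Matérn kernel and let the noise be $\mathcal N(0,\sigma^2)$. Fix $T$, any distribution of $\tau$, and any algorithm, which may know both.*

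*(i) With outcome-independent i.i.d. delays distributed as $\tau$, some $f$ with $\|f\|_{\mathcal H_k}\le B$ gives $\mathbb E[\mathcal R(T)]\ge c\,\Psi(T)$.*

*(ii) There are such an $f$ and outcome-dependent delays, distributed exactly as $\tau$ at every query point, for which $\mathbb E[\mathcal R(T)]\ge c\,\mathbb E[\tau\wedge T]$.*

*Proof sketch.* Consider a call to Collect that would take about $m$ steps without delay. Its expected length, truncated at $T$, is $O(\Psi(T)m^a)$. Theorem 6.1 thus reduces to a statement without delays: the sum of $m^a$ times the mean gap, over all the infinitely many calls, has bounded expectation. We prove this by charging each level to the decrease of $v^a$, where $v$ is the volume of the cubes containing near-optimal points. These decreases telescope.

For Theorem 6.2, the norming property allows accuracy $2^{-\ell}$ while a fraction of order $2^{-\ell}$ of the answers is missing. The waiting costs then form a Riemann sum for (3). Complete proofs are in Appendix A. ∎

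**Corollary 6.4.** *For every delay distribution and $T\ge2$, the following hold.*

- *Matérn kernel, outcome-independent delays: the minimax expected regret is $\Theta(\Psi(T))$, and*
$$T^{1-a}\le\Psi(T)\le2T^{1-a}+4\,\mathbb E[\tau\wedge T].$$
- *Matérn kernel, outcome-dependent delays: with probability at least $1-\delta$, Trim-Delay has*
$$\mathcal R(T)=O\big(T^{1-a}\log^a(T/\delta)+\mathbb E[\tau\wedge T]\big),$$
*and the minimax expected regret is $\Omega(T^{1-a}+\mathbb E[\tau\wedge T])$.*
- *SE kernel, outcome-dependent delays: with probability at least $1-\delta$, Trim-Delay has*
$$\mathcal R(T)=O\Big(\sqrt{T(\log T)^d\log(T/\delta)}+\mathbb E[\tau\wedge T]\Big).$$

## 7 Examples

The table evaluates the Matérn rates up to constants, for $2\le\mu\le T$. In the third row the constants also depend on $\alpha>0$.

| Delay distribution | Minimax regret, outcome-independent | Delay penalty, outcome-dependent |
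|---|---|---|
| Constant $\mu$ | $T^{1-a}+\mu$ | $\mu$ |
| Geometric with mean $\mu$ | $T^{1-a}$ | $\mu$ |
| $\mathbb P(\tau<j)=\min(1,j/\mu)^\alpha$ | $T^{1-a}+\mu^{\alpha/(1+\alpha)}$ | $\mu$ |
| $0$ with probability $\pi$, otherwise $\infty$ | $T(1+\pi T)^{-a}$ | $(1-\pi)T$ |

The first and last rows are immediate from (2). In the third row, $N(t)=\sum_{j=1}^{t-1}\mathbb P(\tau<j)\asymp t\min(1,t/\mu)^\alpha$ for $t\ge2$. The ratio in (2) is therefore piecewise a power of $t$, up to constants, with breakpoints $\mu^{\alpha/(1+\alpha)}$ and $\mu$. The geometric distribution behaves like the case $\alpha=1$, for which $\sqrt\mu\le T^{1-a}$.

Two cases of the third row with $\mu=T$ show why (2) has its particular form.

For $\alpha=1$, even the quantile bound $\min_q\{q^{-a}T^{1-a}+d_q\}$, which has the correct exponent of $q$, is of order $T^{1/(1+a)}$. When $\nu=d$ this is $T^{3/4}$, while the minimax regret is $T^{2/3}$.

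For $\alpha=(1-a)/a$, every $t$ between $T^{1-a}$ and $T$ attains the maximum in (2) up to a constant. Paying the worst-case cost separately at each dyadic scale would lose a factor $\log T$. Theorem 6.1 shows that this loss is avoidable.

## 8 Conclusion

For Matérn kernels and outcome-independent delays, we determined the minimax regret up to constants for every delay distribution, and showed that knowing the distribution does not improve the rate. For outcome-dependent delays, the penalty is of order $\mathbb E[\tau\wedge T]$.

Some limitations remain. Theorem 6.1 is a bound in expectation. In the outcome-dependent model, our leading term exceeds the lower bound by $\log^aT$. For other kernels $M_k$ can be much larger than the information gain, so Theorem 6.2 need not give a leading term $\tilde O(\sqrt{T\Gamma_k(T)})$. Finally, we have not addressed computational efficiency.

## A Proofs

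Below, "the past" includes the noise and delays of all earlier queries, whether revealed or not. Calls and rounds begin at stopping times, so given the past, the later variables $\epsilon_t,U_t$ are independent and have their original laws.

### A.1 The lemmas of Section 4

**Lemma 4.1.** On the unit cube, the Bramble–Hilbert lemma states that $\min_{P\in\mathcal P}\|g-P\|_{W^{s,2}}\le C|g|_{W^{s,2}}$. It holds for integer and fractional $s$ (Dupont and Scott, 1980). Since $s>d/2$, Sobolev embedding and rescaling give
$$e_Q(g)\le C2^{-i(s-d/2)}|g|_{W^{s,2}(Q)}=C\eta_i|g|_{W^{s,2}(Q)}.$$
The squared seminorm is the integral of a nonnegative function over $Q$, or over $Q\times Q$ for fractional $s$. Its sum over disjoint cubes is thus at most $|g|^2_{W^{s,2}(\mathcal X)}\le C\|g\|^2_{\mathcal H_k}$. ∎

**Lemma 4.2.** Take a basis $P_1,\dots,P_{n'}$ of the restrictions of the polynomials to $S$. Choose nodes for which $|\det(P_i(x_j))|$ is at least half its supremum, which is positive and finite. Cramer's rule gives weights bounded by $2$. If $n'<n$, repeat a node with weight zero. ∎

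**Lemma 4.3.** Given $n\ge2$, choose an integer $m\le C\log n$ with $2(nm+1)^d\le2^m$. Let $Z$ be the nodes of Lemma 4.2 for $S$ and the polynomials of degree at most $nm$, so that $|Z|\le(nm+1)^d$. If $\deg P\le n$, applying that lemma to $P^m$ gives $\sup_S|P|\le2\max_Z|P|$. Consequently, if $|g-P|\le\varepsilon$ on $S$, then for every constant $y$,
$$\sup_S|g-y|\le2\max_Z|g-y|+3\varepsilon.$$
This inequality is preserved when we take unions of sets $S$ and of their node sets. Choosing $y$ as the midpoint of the range of $g$ on $Z$ gives $\operatorname{osc}_Sg\le2\operatorname{osc}_Zg+6\varepsilon$.

For the Matérn kernel, apply this with $n=\lceil s\rceil+1$ to each nonempty $S\cap Q$, $Q\in\mathcal Q_i$, where $i$ is minimal with $6C_0\eta_i\le\eta$. This uses at most $C2^{id}\le C\eta^{-d/\nu}$ nodes.

For the SE kernel with length scale $l$, the reproducing property bounds every $n$-th derivative of $g$ along a unit direction by $l^{-n}\sqrt{(2n-1)!!}\,\|g\|_{\mathcal H_k}$. Since $(2n-1)!!\le2^nn!$, Taylor's theorem gives $\varepsilon\le(C/n)^{n/2}\|g\|_{\mathcal H_k}$ on all of $\mathcal X$. Hence some $n$ with $n\log n\le C\log(e/\eta)$ suffices, and $|Z|\le C\log^d(e/\eta)$. ∎

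### A.2 Proof of Theorem 6.1

We work under the normalisation (6), so $\Delta\le1$. If $\tau=\infty$ almost surely, then $\Psi(T)=T$ and there is nothing to prove. Otherwise every call ends almost surely, and we analyse the infinite run. We often use
$$a<\tfrac12,\qquad(2^{id}\eta_i^{-2})^a=\eta_i^{-1}. \tag{7}$$

**Delay.** The *size* of a call to Collect is $m=\lambda Kr$. Its *cost* is $m^a\bar\Delta$, where $\bar\Delta$ is the mean gap under its query distribution.

**Lemma A.1.** *Each call made by Sweep-Delay has the following properties.*

*(i) Given the past and the slot choices and delays of the call, the errors $\bar y_j-f(x_j)$ are independent and $r^{-1/2}$-sub-Gaussian.*

*(ii) Given the past, the expected regret of the first $T$ steps of the call is at most $C\Psi(T)$ times its cost.*

*Proof.* The slot choices and delays determine which answers are averaged, and they are independent of the noise in the call. This proves (i).

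For (ii), let $L$ be the length of the call. For $y\ge2$, let $t$ be the least integer with $N(t)\ge ym$. Imagine that the sampling continues indefinitely. The number of answers that a given slot receives before step $t$ of the call is a sum of independent Bernoulli variables, with mean at least
$$\frac rm\sum_{n=0}^{t-2}\mathbb P(\tau\le n)=\frac rmN(t)\ge yr.$$
A Chernoff bound and a union bound give $\mathbb P(N(L)\ge ym)=\mathbb P(L\ge t)\le Ke^{-yr/8}$.

Every call has $K\le2p2^{id}$ and $r\ge4^{\nu i}$ for some $i$, so $\log K\le Cr$. Integrating the tail gives $\mathbb E[N(L)]\le Cm$. By (2), $L\wedge T\le\Psi(T)(1+N(L))^a$, so Jensen's inequality yields $\mathbb E[L\wedge T]\le C\Psi(T)m^a$. Whether the call is still running is decided before each query is drawn. The expected regret is therefore $\bar\Delta\,\mathbb E[L\wedge T]$. ∎

It now suffices to prove that **the total cost of all calls has expectation at most $C$**.

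**Near-optimal cubes.** Let $\mathcal G_i$ be the set of cubes in $\mathcal Q_i$ that contain a point with $\Delta\le\eta_i$. Let $W_i$ be their union and $v_i=2^{-id}|\mathcal G_i|>0$ its volume. The sets $W_i$ are deterministic and decreasing. With $\Delta_Q=\sup_Q\Delta$, define
$$G_i=2^{-id}\sum_{Q\in\mathcal G_i}\min\{1,\Delta_Q/\eta_i\},\qquad\kappa_i=v_i^{a-1}G_i.$$
By telescoping,
$$\sum_{i\ge0}(v_i^a-v_{i+n}^a)\le n\quad\text{for all }n\ge0. \tag{8}$$

**Lemma A.2.** $\sum_i\kappa_i\le C$.

*Proof.* First consider the cubes $Q\in\mathcal G_i$ with $\Delta_Q\le8e_Q(f)$. By (6) and Cauchy–Schwarz, their contribution to $\kappa_i$ is at most
$$8v_i^{a-1}2^{-id}|\mathcal G_i|^{1/2}=8\cdot2^{-ida}|\mathcal G_i|^{a-1/2}\le8\cdot2^{-ida}.$$

On any other cube $Q\in\mathcal G_i$, some $P\in\mathcal P$ satisfies $|\Delta-P|\le\Delta_Q/8$, and so $|P|\le9\Delta_Q/8$. By equivalence of norms on $\mathcal P$, there is $n_0=n_0(\nu,d)\ge1$ such that $P$ oscillates by at most $\Delta_Q/4$ on each subcube of level $i+n_0$. On a subcube where $\Delta$ has supremum $\Delta_Q$, we therefore have $\Delta\ge\Delta_Q/2$.

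Let $n\ge n_0$ be minimal with $\eta_{i+n}<\Delta_Q/2$. That subcube is disjoint from $W_{i+n}$. Also $\min\{1,\Delta_Q/\eta_i\}\le C2^{-\nu n}$, because either $n=n_0$ or $\Delta_Q\le2\eta_{i+n-1}$. Hence
$$2^{-id}\min\{1,\Delta_Q/\eta_i\}\le C\sum_{n\ge1}2^{-\nu n}\operatorname{vol}(Q\setminus W_{i+n}).$$
Sum over $Q$, and use the concavity bound $v_i^{a-1}(v_i-v_{i+n})\le(v_i^a-v_{i+n}^a)/a$. This gives
$$\kappa_i\le8\cdot2^{-ida}+C\sum_{n\ge1}2^{-\nu n}(v_i^a-v_{i+n}^a),$$
and (8) completes the proof. ∎

**Notation and the choice of $A$.** Put $q=\lceil4/a\rceil>8$ and $\alpha_0=\frac12 2^{-(\nu+1)(q+1)}$. With $\delta_n=2\exp(-A2^{n/4}/4)$, fix $A\ge1$ so large that
$$2p\,e^{-Au/(8p^2)}\le\alpha_02^{-(d+1)u}\ \text{ for all }u\ge1,\qquad\sum_{n\ge0}\delta_n\le\alpha_0. \tag{9}$$

Consider level $i$ of stage $\ell$. If the sweep has stopped earlier, take $S_i=\emptyset$. For an active cube $Q$, let $H_Q=\sup_{Q\cap S_i}\Delta$ and let $\xi_Q$ be as in (4). Set both to zero for inactive cubes. By (4) and (6),
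$$|\hat f_i-f|\le\eta_i+\xi_Q\quad\text{on }Q\cap S_i.$$
Call $Q$ *faulty* if $\xi_Q>\eta_i$. Under the conditioning of Lemma A.1(i), the cubes are faulty independently. By (9), each is faulty with probability at most $\alpha_02^{-(d+1)(\ell-i+1)}$.

Let $V_{\ell,i}$ be the total volume of the active cubes and $\bar H_{\ell,i}$ the average of $H_Q$ over them. Define
$$c_{\ell,i}=\frac{V_{\ell,i}^a\bar H_{\ell,i}}{\eta_i}=V_{\ell,i}^{a-1}2^{-id}\sum_{Q\in\mathcal Q_i}\frac{H_Q}{\eta_i},$$
with $c_{\ell,i}=0$ if no cube is active.

Write $g_\ell=\Delta(z_\ell)$. Let $\zeta_0=|f(z_0)|$, and let $\zeta_{\ell+1}$ be the larger of the two absolute errors in the comparison of stage $\ell$. With $\|\cdot\|_n$ denoting the $L^n$ norm,
$$|\theta_\ell-f(z_\ell)|\le\zeta_\ell,\quad g_{\ell+1}\le\min\{g_\ell,\Delta(w_\ell)\}+2\zeta_{\ell+1},\quad\|\zeta_\ell\|_{q+1}\le C2^{-\ell d/4}\eta_\ell. \tag{10}$$
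Finally, let $\gamma_\ell=1+(g_\ell+\zeta_\ell)/\eta_\ell$, and let $\mathbb E_\ell$ denote expectation given the past at the start of stage $\ell$.

We use the following *survival property*. Suppose that $\theta_\ell\le f(x^*)+\eta_\ell$, and that $x\in S_j$ has $\Delta(x)\le\eta_j$ and lies in a non-faulty cube of level $j\le\ell$. Then
$$\hat f_j(x)\ge f(x^*)-3\eta_j\ge\theta_\ell-4\eta_j,$$
so $x\in S_{j+1}$.

**Step 1 (The knockout).** Condition on a completed sweep. In round $n$, the error in the difference of two paired means exceeds $2^{-n/8}\eta_\ell$ with probability at most $\delta_n$. Outside this event, the worse entry can win only by the coin, and only if the two true values differ by at most $2\cdot2^{-n/8}\eta_\ell$.

The worse entry thus wins with probability at most $(1+\delta_n)/2$. So the expected average gap of the list grows by a factor at most $1+\delta_n$ in round $n$. Initially it is at most $2\bar H_{\ell,\ell}$, so it is at most $C\bar H_{\ell,\ell}$ in every round. The size of round $n$ is at most $C2^{-n/2}V_{\ell,\ell}2^{\ell d}\eta_\ell^{-2}$. Using (7), we get
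$$\mathbb E[\Delta(w_\ell)\mid\text{sweep}]\le C\bar H_{\ell,\ell},\qquad\mathbb E[\text{cost of the knockout}\mid\text{sweep}]\le Cc_{\ell,\ell}. \tag{11}$$

Next, follow a best remaining entry in each round. With probability at least $1-\alpha_0$, the winner's value is within $2\sum_n2^{-n/8}\eta_\ell\le25\eta_\ell$ of the best initial value.

**Step 2 (Gaps of the incumbent and the active points).** Suppose $\theta_\ell\le f(x^*)+\eta_\ell$. With conditional probability at least $1-\alpha_0$, no cube containing $x^*$ is faulty. Then $x^*\in S_\ell$ by the survival property, and its cube supplies an entry of gap at most $5\eta_\ell$. By Step 1, the event
$$\mathcal B_\ell=\{\theta_\ell\le f(x^*)+\eta_\ell,\ \Delta(w_\ell)>30\eta_\ell\}$$
has probability at most $2\alpha_0$ given the past at the start of the stage.

If instead $\theta_\ell>f(x^*)+\eta_\ell$, then $g_\ell\le\zeta_\ell$. In all cases, (10) gives
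$$g_{\ell+1}\le g_\ell\mathbf 1_{\mathcal B_\ell}+30\eta_\ell+\zeta_\ell+2\zeta_{\ell+1}.$$
By the choice of $\alpha_0$, $\|g_{\ell+1}\|_{q+1}\le2^{-\nu-1}\|g_\ell\|_{q+1}+C\eta_\ell$. Induction gives $\|g_\ell\|_{q+1}\le C\eta_\ell$, and hence
$$\mathbb E[\gamma_\ell^{q+1}]\le C. \tag{12}$$

Let $Q\in\mathcal Q_i$ with $i\ge1$ have parent $Q'$. Every point of $Q\cap S_i$ passed the test at level $i-1$, so $H_Q\le\gamma_\ell\eta_\ell+5\eta_{i-1}+\xi_{Q'}$. At level $0$ we have $H_Q\le1$. Sub-Gaussian moment bounds now give the first inequality in
$$\mathbb E_\ell[H_Q^q]\le C\gamma_\ell^q\eta_i^q,\qquad\Big\|\gamma_\ell\max_{Q\in\mathcal Q_i}H_Q\Big\|_2\le C2^{ida/4}\eta_i. \tag{13}$$
The second follows from $\mathbb E_\ell[\max_QH_Q^2]\le(\sum_Q\mathbb E_\ell[H_Q^q])^{2/q}$, together with (12) and $1/q\le a/4$.

**Step 3 (The active volume is rarely too small).** Let $\mathcal E_{\ell,i}=\{V_{\ell,i}\ge v_i/2\}$. We show that $\mathbb P(\mathcal E_{\ell,i}^c)\le C/|\mathcal G_i|$.

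By (10) and Markov's inequality for the fourth moment, $\mathbb P(\zeta_\ell>\eta_\ell)\le C2^{-\ell d}\le C/|\mathcal G_i|$. When $\zeta_\ell\le\eta_\ell$, the survival property shows that a cube of $\mathcal G_i$ is active unless it has a faulty strict ancestor. The number of inactive cubes of $\mathcal G_i$ is then at most
$$Y=\sum_{j<i}\sum_{Q\in\mathcal Q_j}n_QI_Q,$$
where $I_Q$ indicates that $Q$ is faulty and $n_Q\le2^{(i-j)d}$ counts its descendants in $\mathcal G_i$.

Let $\pi_Q$ be the mean of $I_Q$ under the conditioning of Lemma A.1(i). At each level the $n_Q$ sum to $|\mathcal G_i|$, so $\sum n_Q\pi_Q\le|\mathcal G_i|/4$. The variables $I_Q-\pi_Q$ are uncorrelated, by conditional independence within a level and by the tower property across levels. Therefore
$$\mathbb E\Big[\Big(Y-\sum n_Q\pi_Q\Big)^2\Big]\le\sum_{j<i}\alpha_02^{-(d+1)(\ell-j+1)}2^{(i-j)d}|\mathcal G_i|\le|\mathcal G_i|.$$
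Chebyshev's inequality gives $\mathbb P(Y>|\mathcal G_i|/2)\le16/|\mathcal G_i|$, which proves the claim. Since $a<1/2$, it follows that
$$v_i^a\,\mathbb P(\mathcal E_{\ell,i}^c)^{1/2}\le C2^{-ida}. \tag{14}$$

**Step 4 (The cost of one level).** We show that, for all $\ell\ge i$,
$$\mathbb E[\gamma_\ell c_{\ell,i}]\le Cb_i,\qquad b_i:=2^{-ida/2}+\sum_{j=0}^i2^{-\nu(i-j)}(\kappa_j+v_j^a-v_i^a). \tag{15}$$
Note that $\sum_ib_i\le C$, by Lemma A.2 and (8).

Write $V=V_{\ell,i}$. On $\mathcal E_{\ell,i}^c$ we have $c_{\ell,i}\le v_i^a\max_QH_Q/\eta_i$. By Cauchy–Schwarz, (13) and (14), this event contributes at most $C2^{-ida/2}$ to the expectation in (15).

On $\mathcal E_{\ell,i}$, group the active cubes by the value of $H_Q$. Those with $H_Q\le\eta_i$ belong to $\mathcal G_i$ and satisfy $H_Q/\eta_i\le\min\{1,\Delta_Q/\eta_i\}$. They contribute at most $2\kappa_i$ to $c_{\ell,i}$.

For $0\le j<i$, let $Y_j\le V$ be the volume of the cubes with $H_Q\in(\eta_{j+1},\eta_j]$. They contribute at most $2^{\nu(i-j)}V^{a-1}Y_j$. Each lies in a cube $Q'\in\mathcal G_j$ with $\Delta_{Q'}>\eta_{j+1}$. Such cubes $Q'$ form a deterministic set of volume at most $2^\nu G_j$. Markov's inequality and (13) thus give
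$$\mathbb E_\ell[Y_j]\le C\gamma_\ell^q2^{-q\nu(i-j)}G_j.$$
There are two cases.

- If $v_j\le2v_i$, then $V\ge v_j/4$. The conditional expectation of the contribution is at most $C\gamma_\ell^q2^{-(q-1)\nu(i-j)}\kappa_j$.
- If $v_j>2v_i$, use $V^{a-1}Y_j\le Y_j^a$, Jensen's inequality and $G_j\le v_j$. The conditional expectation is at most $C\gamma_\ell^q2^{-(qa-1)\nu(i-j)}v_j^a$. In this case $v_j^a\le C(v_j^a-v_i^a)$.

Since $qa\ge4$, multiplying by $\gamma_\ell$, summing over $j$ and applying (12) proves (15).

**Step 5 (The cost of dilution).** With $b_{-1}=1$, we show that
$$\mathbb E[V_{\ell,i}^a\,g_\ell/\eta_\ell]\le C(b_i+b_{\ell-1}+v_i^a-v_\ell^a). \tag{16}$$

If $V_{\ell,i}>2v_i$, at least half of the active cubes lie outside $\mathcal G_i$, so $\bar H_{\ell,i}\ge\eta_i/2$. Hence $V_{\ell,i}^a\le2v_i^a+2c_{\ell,i}$ always. By (12) and (15), the left side of (16) is at most
$$Cb_i+C(v_i^a-v_\ell^a)+2v_\ell^a\,\mathbb E[g_\ell]/\eta_\ell.$$
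The last term is at most $2$ when $\ell=0$. For $\ell\ge1$, put $j=\ell-1$ and $\mathcal E=\mathcal E_{j,j}$, and recall that $v_\ell\le v_j$. The event $\mathcal E$ is determined by the sweep of stage $j$, and on it $v_j^a\le2V_{j,j}^a$. By (10), (11) and (15),
$$v_j^a\,\mathbb E[g_\ell\mathbf 1_{\mathcal E}]\le C\eta_j\mathbb E[c_{j,j}]+2\mathbb E[\zeta_\ell]\le C\eta_jb_j.$$
By Cauchy–Schwarz, (12) and (14),
$$v_j^a\,\mathbb E[g_\ell\mathbf 1_{\mathcal E^c}]\le C\eta_j2^{-jda}\le C\eta_jb_j.$$
This proves (16).

**Step 6 (Bounding the total cost).** Consider the sweep call at level $i$ of stage $\ell=i+u-1$. Its size is at most $Cu^5V_{\ell,i}2^{id}\eta_i^{-2}$, and its mean gap is at most $u^{-4}\bar H_{\ell,i}+g_\ell$. By (7), its cost is at most
$$Cu^{-3/2}c_{\ell,i}+Cu^{5/2}2^{-\nu u}\,V_{\ell,i}^a\,g_\ell/\eta_\ell.$$
Take expectations and sum over $i$ for fixed $u$, using (15), (16) and (8). The expected cost of all sweeps is at most
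$$C\sum_{u\ge1}\big(u^{-3/2}+u^{7/2}2^{-\nu u}\big)\le C.$$

By (11) and (15), the expected cost of all knockouts is at most $C\sum_\ell b_\ell\le C$.

The comparison of stage $\ell$ costs at most $C2^{-\ell da/2}(g_\ell+\max_{Q\in\mathcal Q_\ell}H_Q)/\eta_\ell$. By (12) and (13), its expectation is at most $C2^{-\ell da/4}$, which is summable.

The expected total cost is therefore at most $C$, and Lemma A.1(ii) proves the theorem. ∎

### A.3 Proof of Theorem 6.2

**Concentration.** Consider a round whose $m=r|Z|$ designated queries fit within the horizon, and condition on the past at its start. Write $\rho=\rho_\ell\le1/32$. Let $F$ be the empirical distribution function of the $m$ designated noise values, and $F_z$ that of the $r$ values assigned to $z$. We need three events.

(a) *$\|F_z-F\|_\infty\le\rho$ for all $z\in Z$.* Given the noise values, those assigned to $z$ form a uniform sample without replacement. Hoeffding's inequality holds for such samples (Hoeffding, 1963, Section 6). A union bound over $z$ and the jump points of $F$ bounds the failure probability by $2T^2e^{-2\Lambda}$.

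(b) *Fewer than $m/8$ of the noise values exceed $4\sigma$ in absolute value.* Each does so with probability at most $1/16$, by Chebyshev's inequality. The failure probability is at most $e^{-m/128}\le e^{-2\Lambda}$.

(c) *For each $z$, at most $2\rho r$ designated delays exceed $D(\rho)$.* Given the order of the queries, the delays are independent, and each exceeds $D(\rho)$ with probability at most $\rho$. The failure probability is at most $Te^{-2\Lambda}$.

There are at most $T$ such rounds. All these events hold with probability at least $1-4T^3e^{-2\Lambda}\ge1-\delta$, and we assume them from now on.

**Step 1 (Error at the end of a round).** Let $F'_z$ be the empirical distribution function of the designated noise values received at $z$. Whichever answers are missing, $\|F'_z-F_z\|_\infty\le2\rho$. By (a), $\|F'_z-F\|_\infty\le3\rho<1/8$. For $u\in[1/4,3/4]$ it follows that
$$F^{-1}(u-3\rho)\le(F'_z)^{-1}(u)\le F^{-1}(u+3\rho).$$
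By (b), $|F^{-1}|\le4\sigma$ on $[1/8,7/8]$. Integrating over $u$ gives
$$|\operatorname{IQM}(F'_z)-\operatorname{IQM}(F)|\le2\cdot3\rho\cdot8\sigma=3\sigma2^{-\ell}.$$

Since $\hat y(z)=f(z)+\operatorname{IQM}(F'_z)$, we obtain $\operatorname{osc}_Z(\hat y-f)\le6\sigma2^{-\ell}$. The choice of $\hat f$ then gives $\operatorname{osc}_Z(\hat f-f)\le12\sigma2^{-\ell}$. As $\|\hat f-f\|_{\mathcal H_k}\le2B$, (5) yields
$$\operatorname{osc}_{S_\ell}(\hat f-f)\le\beta2^{-\ell}.$$

**Step 2 (Instantaneous regret).** By Step 1, if $x^*\in S_\ell$, then $x^*\in S_{\ell+1}$ and every point of $S_{\ell+1}$ has gap at most $2\beta2^{-\ell}$. In the first round $\Delta\le2B\le\beta$. By induction, every query of round $\ell$ has gap at most $4\beta2^{-\ell}$.

**Step 3 (Bounding cumulative regret).** Round $\ell$ has at most $257\Lambda4^\ell M_k(2^{-\ell})$ designated queries. By (c), it has at most $D(\rho_\ell)\wedge T$ waiting steps within the horizon. Given $\eta\in(0,1]$, choose $L\ge0$ with $\eta\le2^{-L}<2\eta$. Rounds after $L$ contribute at most $4\beta\eta T$, so
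$$\mathcal R(T)\le4\beta\eta T+1028\,\beta\Lambda\sum_{\ell=1}^L2^\ell M_k(2^{-\ell})+64\beta\sum_{\ell\ge1}\rho_\ell\,(D(\rho_\ell)\wedge T).$$
The first sum is at most $2M_k(\eta)/\eta$, since $M_k$ is nonincreasing. Since $D$ is nonincreasing,
$$\rho_\ell(D(\rho_\ell)\wedge T)\le2\int_{\rho_\ell/2}^{\rho_\ell}(D(u)\wedge T)\,du.$$
By (3), the second sum is at most $2\mathbb E[\tau\wedge T]$. ∎

### A.4 Proof of Theorem 6.3

**Part (i).** Fix a smooth bump with values in $[0,1]$ and maximum $1$, supported in the interior of $\mathcal X$. For $Q\in\mathcal Q_i$, let $\varphi_Q$ be this bump rescaled to $Q$ and multiplied by $c_0\eta_i$. By Sobolev scaling, a sufficiently small constant $c_0\le\sigma/2$ ensures $\|\varphi_Q\|_{\mathcal H_k}\le B$ for all $i$ and $Q$.

Fix $t\le T$, and let $i\ge0$ be minimal with $2^{id}\eta_i^{-2}\ge1+N(t)$. Then $\eta_i\ge2^{-\nu}(1+N(t))^{-a}$. Under $f=0$, the expected number of answers received before step $t$ is $N(t)$. So for some $Q\in\mathcal Q_i$, the expected number coming from $Q$ is at most $\eta_i^{-2}$.

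The delays have the same law under every $f$. By the chain rule, the Kullback–Leibler divergence from the law of $(X_1,\dots,X_t)$ under $f=0$ to its law under $f=\pm\varphi_Q$ is at most $c_0^2/(2\sigma^2)\le1/8$. By Pinsker's inequality, both total variation distances are at most $1/4$.

For any sequence of $t$ queries, the regrets with respect to $\varphi_Q$ and $-\varphi_Q$ sum to $c_0\eta_it$. For one of the two signs, the regret is therefore at least $c_0\eta_it/2$ with probability at least $1/2$ under $f=0$. This event has probability at least $1/4$ under the function with that sign. Hence $\mathbb E[\mathcal R(T)]\ge c_0\eta_it/8$, and maximising over $t$ proves (i).

**Part (ii).** We draw $f$ at random and hide its $j$-th scale until time $D(\rho^j)$, where $\rho=\frac12 4^{-\lceil s\rceil}$.

*The function.* Let $\chi_1,\chi_2,\dots$ be independent fair bits and $J_0=[0,1]$. The bit $\chi_j$ selects one half of the interval $J_{j-1}$, and $J_j$ is the closed middle half of the selected half. Let $f_j$ be a rescaled copy of a fixed smooth bump in the first coordinate. It takes values in $[0,c_0\rho^j]$, equals $c_0\rho^j$ on $J_j$, and is supported in the interior of the selected half.

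The derivatives of $f_j$ of order at most $\lceil s\rceil$ are bounded by $Cc_02^{-j}$. So $f=\sum_jf_j$ has $\|f\|_{\mathcal H_k}\le B$ for a small constant $c_0\le\sigma$. The intervals $J_j$ are nested, so
$$\Delta(x)=\sum_{j\ge1}(c_0\rho^j-f_j(x)),$$
and every term is nonnegative.

*The delays.* For a query $x$, define the intervals
$$I_j=\sum_{i<j}f_i(x)+\Big[0,\ \sum_{i\ge j}c_0\rho^i\Big].$$
They decrease to $\{f(x)\}$, and $I_j$ depends only on $x$ and $\chi_1,\dots,\chi_{j-1}$. With $\phi$ the $\mathcal N(0,\sigma^2)$ density, let $\psi_j(y)=\min_{\mu\in I_j}\phi(y-\mu)$. These functions increase to $\phi(y-f(x))$.

The minimum is attained at an endpoint of $I_j$. Hence $\int\psi_j=1-\pi_j$, where $\pi_j$ is the total variation distance between the Gaussians centred at the two endpoints. It depends only on $|I_j|$, decreases strictly in $j$, and satisfies $\pi_j\le|I_j|/(\sigma\sqrt{2\pi})\le\rho^j$. Put $\psi_0=0$ and $\pi_0=1$.

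To answer the query, draw a fresh uniform $U$ and set $\tau_t=D(U)$. If $U\in(\pi_j,\pi_{j-1}]$, draw $y_t$ from the density $(\psi_j-\psi_{j-1})/(\pi_{j-1}-\pi_j)$. Then $\tau_t$ has the law of $\tau$, and $y_t-f(x)\sim\mathcal N(0,\sigma^2)$, for every $x$. Equivalently, we may draw the noise first and then the delay from its conditional law, so Assumptions 3.2 and 3.3 hold.

*The regret.* An answer with delay less than $D(\rho^j)$ has $U>\rho^j\ge\pi_j$. It is therefore generated using only the bits $\chi_1,\dots,\chi_{j-1}$. For $t\le D(\rho^j)$, the query $X_t$ is thus independent of $\chi_j$ given the earlier bits. The two possible functions $f_j$ have disjoint supports, so $\mathbb E[f_j(X_t)]\le c_0\rho^j/2$. Averaging over the bits,
$$\mathbb E[\mathcal R(T)]\ge\frac{c_0}2\sum_{j\ge1}\rho^j(D(\rho^j)\wedge T)\ge\frac{c_0\rho}2\sum_{j\ge1}\int_{\rho^j}^{\rho^{j-1}}(D(u)\wedge T)\,du=\frac{c_0\rho}2\,\mathbb E[\tau\wedge T].$$
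Some fixed sequence of bits attains at least this average. ∎

### A.5 Proof of Corollary 6.4

The rate $\Theta(\Psi(T))$ follows from Theorems 6.1 and 6.3(i). Since $1+N(T)\le T$, we have $\Psi(T)\ge T^{1-a}$.

For the upper bound on $\Psi$, let $D=D(1/2)$. If $t\ge2D$, then $1+N(t)\ge1+(t-1-D)/2\ge t/4$, so the ratio in (2) is at most $2T^{1-a}$. If $t<2D$, it is at most $t\le2(D\wedge T)\le4\mathbb E[\tau\wedge T]$, by (3).

The outcome-dependent lower bound combines both parts of Theorem 6.3, since outcome-independent delays are a special case of that model.

The remaining upper bounds follow from Theorem 6.2 and Lemma 4.3. Take $\eta=(\log(2T/\delta)/T)^a$ for the Matérn kernel and $\eta=(\log^d(eT)\log(2T/\delta)/T)^{1/2}$ for the SE kernel. If this value exceeds $1$, use $\mathcal R(T)\le2BT$ instead. ∎
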